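# A Note on the Finite Sample Bias of Projection Based Multivariate Location and Scatter Statistics up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ points of a normal sample of size $n$ in $\mathbf R^d$ be replaced, with $d$ fixed, and put $j=n-2m$. The finite sample breakdown point records only whether the resulting maximum bias is finite. We determine how small this bias can be. For all $d<j\le n$, its smallest order in probability among affine equivariant location and scatter statistics is
$$(n/j)^{j/(j-d)}\sqrt{\log (en/j)}.$$
A projection based statistic, built from a minimum of rescaled modified median absolute deviations, attains this order for all $m$ at once. It also has the maximum breakdown point at data in general position. The Stahel-Donoho and Maronna-Yohai statistics based on any single modified median absolute deviation have a bias at least the square of the optimal order, up to a logarithmic factor.

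*AMS Classification:* Primary 62F35; Secondary 62H12.

*Key Words:* Breakdown point, maximum bias, modified median absolute deviation, affine equivariance, projection pursuit.

## 1 Introduction

Let $X^n$ be an unordered dataset of $n$ points in $\mathbf R^d$, $d\ge1$, and let $T$ and $V$ be location and scatter statistics. Following Davies (1987) and Tyler (1994), their *maximum bias* is
$$b_m(T,V;X^n)=\sup_{Z}\Big\{\|V(X^n)^{-1/2}(T(Z)-T(X^n))\|+\operatorname{tr}\big(V(X^n)V(Z)^{-1}+V(X^n)^{-1}V(Z)\big)\Big\}.$$
Here $Z$ ranges over the datasets obtained by replacing $m$ points of $X^n$, and $b_m=\infty$ if some term is undefined. The *breakdown point* is the least $m/n$ with $b_m=\infty$. Always $b_m\ge 2d$.

The statistics are *affine equivariant* if $T(AX^n+b)=AT(X^n)+b$ and $V(AX^n+b)=AV(X^n)A'$ for all nonsingular $A$ and all $b$. In that case $b_m$ is affine invariant. Davies (1987) showed that their breakdown point at data in general position is at most $\lfloor (n-d+1)/2\rfloor/n$. Equivalently, $b_m$ can be finite only if
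$$j=n-2m\ \ge\ d+1 .$$

Two projection based constructions reach this bound. Given a univariate scale $\sigma$, define the outlyingness
$$r(v;X^n)=\sup_{\|a\|=1}|a'v-\operatorname{Med}(a'X^n)|/\sigma(a'X^n).$$
The *Stahel-Donoho* (S-D) statistics (Stahel (1981), Donoho (1982)) are the weighted mean and covariance matrix with weights $w_i=w(r(X_i;X^n))$. The function $w$ is positive and continuous, and $(1+r)^2w(r)$ is bounded. For the *Maronna-Yohai* (M-Y) statistics (see Tyler (1994)), $T$ minimizes $r(\cdot\,;X^n)$ and $V$ minimizes $\sup_{\|a\|=1} g(\sigma^2(a'X^n)/a'Va)$. The function $g\ge0$ is continuous with $g(0^+)=g(\infty)=\infty$.

Tyler (1994) took for $\sigma$ the modified median absolute deviation $\mathrm{MAD}_k$; see also Gather and Hilker (1997). Zuo (2000) found the exact breakdown points for general $k$. In general position, $k=\lfloor d/2\rfloor$ makes $b_m$ finite for every $j\ge d+1$. The gain over the ordinary MAD is about $d/2$ replaced points, so it concerns values of $j$ that stay bounded as $n$ grows. How large is the finite bias there, and must it be so large?

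Classical maximum bias theory does not cover this range, because it fixes the fraction $m/n$ and lets $n\to\infty$. See Martin and Zamar (1993) for scale, Maronna, Stahel and Yohai (1992) and Maronna and Yohai (1995) for projection based statistics, and Berrendero et al. (1998) for the growth of the limiting curves near breakdown. Chen, Sridharan and Steurer (2024) and Peng and Neykov (2026) obtained optimal rates near breakdown for a normal *mean* under isotropic noise. There the error grows only like $\sqrt{\log(en/j)}$. We know of no corresponding finite sample result for scatter.

For normal samples in fixed dimension, this note proves three things.

(i) The S-D and M-Y statistics based on $\mathrm{MAD}_k$ have bias of order at least $(n/s)^{2s/(s-d)}$, where $s=k+\lfloor j/2\rfloor+1$ and $d<s\le j$. For the S-D statistics with $w(r)$ of order $r^{-2}$, this is sharp up to a factor $\log n$.

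(ii) Every affine equivariant statistic has bias of order at least $(n/j)^{j/(j-d)}\sqrt{\log(en/j)}$.

(iii) One projection based statistic attains the order in (ii) for all $m$ simultaneously.

For example, when $j=d+1$ the optimal order is $n^{d+1}\sqrt{\log n}$, while the S-D and M-Y statistics have order at least $n^{2d+2}$.

The exponents come from the thinnest slab containing a given number of sample points. For three points in the plane, this is closely related to the smallest random triangle, whose area has order $n^{-3}$ (Jiang, Li and Vitányi (2002), Grimmett and Janson (2003)). The proof of (ii) makes quantitative the standard argument with two overlapping samples, used by Davies (1987) for the breakdown bound. The statistic in (iii) uses the inscribed ellipsoid of John (1948) and a minimum over tuning constants in the spirit of Lepski (1990). Davies and Gather (2005) also let the data select the quantile in the MAD, in their case to handle univariate ties.

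## 2 Main results

Throughout, $n\ge 8(d+1)$ and $\delta\in(0,1)$. By affine invariance, a normal sample may be taken to be standard; its density is $\varphi$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $\delta$ and, where relevant, $w$, $g$ and the constant $M$ below. Put
$$\omega_x=(x/n)^{x/(x-d)},\qquad \ell_x=\log(en/x),\qquad \Lambda_x=\ell_x^{1/2}/\omega_x .$$
For $d<x\le n$ we have $\omega_x=(x/n)e^{-\psi(x)}$ with $\psi(x)=d\log(n/x)/(x-d)$. As a product of nonnegative, decreasing, convex functions, $\psi$ has the same three properties. Thus $\omega_x$ is increasing, and $(x/n)^{d+1}\le\omega_x\le x/n$ for $x\ge d+1$.

For $0\le k<\lfloor(n+1)/2\rfloor$, $\mathrm{MAD}_k$ is the average of the absolute deviations from the median with ranks $k+\lfloor (n+1)/2\rfloor$ and
$$h=h_k=k+\lfloor n/2\rfloor+1 .$$
Since $h>n/2$, every univariate dataset has the following two properties.

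(M1) If $h$ points lie in $[-R,R]$, then $|\mathrm{Med}|\le R$ and $\mathrm{MAD}_k\le 2R$.

(M2) At least $h$ points lie within $2\,\mathrm{MAD}_k$ of Med.

Write $s=h-m=k+\lfloor j/2\rfloor+1$. By Theorems 2.1 and 2.2 of Zuo (2000), at data in general position the S-D and M-Y statistics based on $\mathrm{MAD}_k$ have $b_m<\infty$ exactly when $d+1\le s\le j$.

Call $X^n$ *$M$-regular* if it satisfies the next two conditions.

(R1) For $1\le i\le n$, fewer than $i$ points have norm exceeding $M\ell_i^{1/2}$.

(R2) For $d+1\le i\le n$, if $i$ points lie in a slab $\{x:|a'x-t|\le\rho\}$ with $\|a\|=1$, then its half-width satisfies $\rho\ge\omega_i(1+|t|)/M$.

**Lemma 2.1** *There is $M=M(d,\delta)$ such that a standard normal sample is $M$-regular with probability at least $1-\delta$.*

PROOF: We have $\mathrm E\,e^{\chi_d^2/4}=2^{d/2}$ and $\binom ni\le(en/i)^i=e^{i\ell_i}$. Hence, for $M\ge2$, (R1) fails with probability at most $\sum_{i\ge1}(2^{d/2}e^{1-M^2/4})^i$. This tends to $0$ as $M\to\infty$.

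Fix $i\ge d+1$ sample points. Let $\bar X$ be their mean, $W$ their centered sum of squares matrix, and $\lambda$ the least eigenvalue of $W$. If the points violate (R2), then $\lambda\le i\rho^2$ and $|t|\le\|\bar X\|+\rho$. For $M\ge2$ this gives
$$\sqrt{\lambda/i}\le 2\omega_i(1+\|\bar X\|)/M .$$
The Wishart matrix $W$ is independent of $\bar X$, and each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{i-d}$. Moreover $1/\lambda\le\operatorname{tr}W^{-1}$ and $P(\chi^2_\nu\le y)\le(ey/\nu)^{\nu/2}$. Since $i/(i-d)\le d+1$, it follows that $P(\sqrt{\lambda/i}\le\xi)\le d(C\xi)^{i-d}$, with $C$ depending only on $d$. Also
$$\mathrm E(1+\|\bar X\|)^{i-d}\le \mathrm E\,e^{i+i\|\bar X\|^2/4}=2^{d/2}e^i .$$
Summing over subsets and using $\omega_i^{i-d}=(i/n)^i$, we find that (R2) fails with probability at most $d2^{d/2}\sum_{i>d}e^{2i}(2C/M)^{i-d}$. This also tends to $0$. □

Let $X^n$ be $M$-regular. Taking $i=\lceil n/4\rceil$ in (R1) and $i=\lceil n/8\rceil$ in (R2) gives $\eta=\eta(d,M)>0$ with the following property.

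(R3) Fewer than $n/4$ points have norm exceeding $1/\eta$, and every slab of half-width $\eta$ contains fewer than $n/8$ points.

Now let $Z$ arise from $X^n$ by $m$ replacements, and let $\|a\|=1$. Among any $h$ points of $Z$, at least $s$ are original. So (M2) and (R2) give
$$\mathrm{MAD}_k(a'Z)\ge\omega_s\,(1+|\mathrm{Med}(a'Z)|)/(2M)\qquad\text{if } s\ge d+1. \tag{1}$$
If $s\le j$, then by (R1) at least $n-m-(j-s)=h$ points of $Z$ have norm at most $M\ell_{j-s+1}^{1/2}$. So (M1) gives
$$|\mathrm{Med}(a'Z)|\le M\ell_{j-s+1}^{1/2},\qquad \mathrm{MAD}_k(a'Z)\le2M\ell_{j-s+1}^{1/2}\qquad\text{if } s\le j. \tag{2}$$

The next lemma is the basis of both lower bounds. Let $Q=[-1,1]^d$ and $\Theta=[-\frac1{2d},\frac1{2d}]^d$. For $\theta\in\Theta$ and $\tau>0$, define
$$G_{\theta,\tau}(x)=\Big(x_1,\dots,x_{d-1},\ \sum_{i<d}\theta_ix_i+\theta_d+\tau x_d\Big)',\qquad u_\theta=(-\theta_1,\dots,-\theta_{d-1},1)'.$$
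The linear part $L$ of this affine map satisfies $L'u_\theta=\tau e_d$, where $e_d$ is the last coordinate vector.

**Lemma 2.2** *There are $N_0\ge K\ge1$, depending only on $d$ and $\delta$, with the following property. Let $d+1\le j\le n/N_0$, $\varepsilon=K\omega_j$ and $\rho=\ell_j^{1/2}$. Let $E$ be a set of datasets having probability at least $\delta$ under the standard normal law. Let $\theta$ be uniform on $\Theta$ and $U_1,\dots,U_j$ uniform on $Q$, all independent. Then each of the following holds with probability at least $2/3$:*

*(a) some dataset in $E$ contains the points $G_{\theta,\varepsilon}(U_1),\dots,G_{\theta,\varepsilon}(U_j)$;*

*(b) some dataset in $E$ contains the points $G_{0,\rho}(U_1),\dots,G_{0,\rho}(U_j)$.*

PROOF: In this proof the constants $c,C$ depend only on $d$. Shrinking $E$, we may assume that it is compact with probability at least $\delta/2$. Let $F$ be the open set of $j$-tuples contained in no dataset of $E$.

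Suppose first that $q$ is a density with $q\le\Gamma\varphi$. From an infinite normal sequence, accept each $X_i$ with probability $q(X_i)/(\Gamma\varphi(X_i))$, and group the accepted points into consecutive $j$-tuples. These tuples are independent with law $q^j$. If $q^j(F)>0$, the expected number of observations needed to complete a tuple in $F$ is $j\Gamma/q^j(F)$. When $X^n\in E$, that number exceeds $n$. By Markov's inequality,
$$q^j(F)\le 2j\Gamma/(n\delta). \tag{3}$$

For (b), take $q$ uniform on $G_{0,\rho}(Q)$ and $\Gamma=Ce^{\rho^2/2}=C(en/j)^{1/2}$. Then (3) is at most $1/3$ for large $N_0$.

For (a), note that $\varepsilon\le K/N_0\le1$. So the uniform density $q_\theta$ on $S_\theta=G_{\theta,\varepsilon}(Q)\subset[-2,2]^d$ is at most $C\varphi/\varepsilon$. Put $x=n/j$.

Case (A): $j>\log x$. Here $\psi(j)\le d(d+1)$, so $\varepsilon\ge cK/x$. By (3), $q_\theta^j(F)\le C/(K\delta)$ for every $\theta$. This is at most $1/3$ for large $K$.

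Case (B): $j\le\log x$. Form $j$ disjoint groups of $N=\lfloor x\rfloor$ observations. Put
$$f(y_1,\dots,y_j)=\mathrm E_\theta\prod_{l=1}^j q_\theta(y_l)/\varphi(y_l).$$
Let $H$ be the average of $f\mathbf 1_F$ over the $N^j$ tuples having their $l$th point in the $l$th group. Then $p=\mathrm EH$ is the probability that (a) fails. Since $H=0$ on $E$, Chebyshev's inequality gives $p^2\le2\operatorname{Var}(H)/\delta$.

Let $\theta^*$ be an independent copy of $\theta$, and let $\kappa=\int q_\theta q_{\theta^*}/\varphi$. Disjoint tuples contribute no covariance. Two tuples sharing exactly $i\ge1$ points contribute at most $\mathrm E\kappa^i$. Therefore
$$\operatorname{Var}(H)\le\sum_{i=1}^j\binom ji N^{-i}\,\mathrm E\kappa^i .$$

Put $\Delta=\theta-\theta^*$ and $D=\max_i|\Delta_i|$. We claim that $\kappa\le C/\max(\varepsilon,D)$. We have $\kappa\le C\varepsilon^{-2}\operatorname{vol}(S_\theta\cap S_{\theta^*})$, which proves the claim when $D\le4\varepsilon$. Let $D>4\varepsilon$. Every point $y$ of the intersection satisfies $|\Delta_d+\sum_{i<d}\Delta_iy_i|\le2\varepsilon$. If $|\Delta_i|\ge D/(2d)$ for some $i<d$, the volume is therefore at most $C\varepsilon^2/D$. Otherwise $|\Delta_d|=D$ and the intersection is empty. The claim follows.

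Since $P(D\le t)\le(2dt)^d$, integration gives
$$\mathrm E\kappa^i\le C\log(e/\varepsilon)\quad(i\le d),\qquad \mathrm E\kappa^i\le C^i\varepsilon^{d-i}\quad(i>d).$$
Using $j\le N$ and $(1+y)^j\le2^j(1+y^j)$, we obtain
$$\operatorname{Var}(H)\le C\frac jN\log\frac e\varepsilon+2^j\varepsilon^d+\frac{C^j}{N^j\varepsilon^{j-d}} .$$
Now $x^{-(d+1)}\le\varepsilon\le K/x$ and $j\le\log x$. So the first term is at most $C(\log x)^2/x$, and the second is at most $Kx^{\log2-1}$. Since $\varepsilon^{j-d}=K^{j-d}x^{-j}$, $N\ge x/2$ and $j\le(d+1)(j-d)$, the third is at most $(C/K)^{j-d}$. Choosing first $K$ and then $N_0$ large makes $\operatorname{Var}(H)\le\delta/18$. Hence $p\le1/3$. □

We can now bound the bias of the statistics studied by Tyler (1994) and Zuo (2000).

**Theorem 2.1** *Let $X^n$ be a normal sample, and suppose that $d+1\le s\le j$, where $s=k+\lfloor j/2\rfloor+1$.*

*(i) For both the S-D and the M-Y statistics based on* Med *and $\mathrm{MAD}_k$, with probability at least $1-\delta$,*
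$$b_m\ge c\,(n/s)^{2s/(s-d)} .$$

*(ii) If $(1+r)^2w(r)$ is bounded away from zero on $[0,\infty)$, then for the S-D statistics, with probability at least $1-\delta$,*
$$b_m\le C\,(n/s)^{2s/(s-d)}\log n .$$

PROOF: (i) We first consider any dataset $Y$ with the following property.

(P) At least $h$ points have norm at most $R$, and every slab of half-width $\eta/2$ contains fewer than $n/4$ points.

We claim that (P) implies $cI\le V(Y)\le CI$, with constants depending also on $R$ and $\eta$. By (M1) and (M2), for all unit $a$,
$$|\mathrm{Med}(a'Y)|\le R,\qquad \eta/4\le\mathrm{MAD}_k(a'Y)\le2R .$$
For the M-Y statistic, the objective at $V=I$ is thus bounded by a constant. Every sublevel set of $g$ lies in a compact subinterval of $(0,\infty)$, so the claim holds for any minimizer.

For the S-D statistic, the $h$ central points have outlyingness at most $8R/\eta$, and hence weights at least $c$. So $cn\le\sum w_i\le Cn$. For each unit $a$, at least $n/4$ of these points satisfy $|a'(Y_i-T)|>\eta/2$, which gives $V\ge cI$. Finally, $\|Y_i\|\le R+2R\,r(Y_i;Y)$ gives $\sum w_i\|Y_i\|^2\le Cn$, so $V\le CI$. This proves the claim.

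Take $K$ and $N_0\ge4$ from Lemma 2.2 for $\delta/2$. If $s>n/N_0$, assertion (i) follows from $b_m\ge2d$. Otherwise $h=m+s\le3n/4$; put $\varepsilon=K\omega_s$. Apply Lemma 2.2(a), with $s$ in place of $j$, to the set of datasets that do not have $s$ points in any $G_{\theta,\varepsilon}(Q)$. Its conclusion is impossible for this set, so the set has probability less than $\delta/2$. Thus, with probability at least $1-\delta$, the sample satisfies (R3) and has $s$ points in $G(Q)$ for some $G=G_{\theta,\varepsilon}$.

Keep these $s$ points. Replace $m$ of the others by the images under $G$ of $m$ sample points of norm at most $1/\eta$. Call the result $Z$, and put $Y=G^{-1}(Z)$. Then $m+s=h$ points of $Y$ have norm at most $R=\max(1/\eta,\sqrt d)$.

The linear part of $G$ has norm at most $2$, so $G$ maps a slab of half-width $\eta/2$ into one of half-width $\eta$. By (R3), the former slab contains fewer than $n/8$ replaced points of $Y$ and fewer than $n/8$ retained ones. So $Y$ satisfies (P), and so does $X^n$. By equivariance, $u_\theta'V(Z)u_\theta=\varepsilon^2V(Y)_{dd}$. Hence
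$$b_m\ge\frac{u_\theta'V(X^n)u_\theta}{u_\theta'V(Z)u_\theta}\ge\frac c{\varepsilon^2}=\frac{c}{K^2\omega_s^{2}} .$$

(ii) Let $X^n$ be $M$-regular, and let $Z$ arise by $m$ replacements. By (R3), more than $n/4$ retained points have norm at most $1/\eta$. By (1), they have outlyingness at most $C/\omega_s$, and hence weights at least $c\omega_s^2$. For each unit $a$, more than $n/8$ of them satisfy $|a'(Z_i-T(Z))|>\eta$. Since $\sum w_i\le Cn$, we get $V(Z)\ge c\omega_s^2I$.

By (2), $\|Z_i\|\le C\ell_1^{1/2}(1+r(Z_i;Z))$. Therefore
$$\operatorname{tr}V(Z)+\|T(Z)\|^2=\frac{\sum w_i\|Z_i\|^2}{\sum w_i}\le\frac{C\ell_1}{\omega_s^2}.$$
With $m=0$ we have $s=h>n/2$, and these bounds become $cI\le V(X^n)\le C\ell_1I$ and $\|T(X^n)\|^2\le C\ell_1$. Substitution in the definition of $b_m$ proves (ii). □

**Remark 2.1** (i) Since $\omega_s\le\omega_j$, every $k$ gives a bias of order at least $\omega_j^{-2}=\Lambda_j^2/\ell_j$. The condition in part (ii) holds for the usual weights $w(r)=\min(1,r_0^2/r^2)$.

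(ii) The theorem separates values of $k$ that have the same breakdown point. Let $n$ and $d$ be odd. Then both $k=(d-1)/2$, the value in Remark 2.3 of Zuo (2000), and $k=(d+1)/2$ give the maximum breakdown point. At the last $m$ before breakdown, $j=d+2$. Up to a factor $\log n$, the S-D bias with the above weights then has order $n^{2d+2}$ for the first value and $n^{d+2}$ for the second. □

The next theorem shows how much of this bias is unavoidable.

**Theorem 2.2** *There is $c=c(d,\delta)>0$ with the following property. For every Borel measurable, affine equivariant pair $(T,V)$, every $m$ with $j=n-2m\ge d+1$, and a normal sample $X^n$,*
$$P\big(b_m(T,V;X^n)\ge c\,\Lambda_j\big)\ge1-\delta .$$

PROOF: The set $E_0=\{X^n:b_m\le t\}$ is affine invariant. It is measurable for the completed normal law, because its complement is a projection of a Borel set. It suffices to show that $P(E_0)\ge\delta$ forces $t\ge c\Lambda_j$.

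Take $K$ and $N_0$ from Lemma 2.2 for $\delta/(2d)$. If $j>n/N_0$, then $\Lambda_j\le C$ and $t\ge2d$, so we may assume $j\le n/N_0$.

By symmetry in the coordinates, the part of $E_0$ where $V_{dd}$ is a largest diagonal entry of $V(X^n)$ has probability at least $\delta/d$. Let $\lambda>0$ be a median of $V_{dd}$ on this part. Let $E_1$ and $E_2$ be its subsets where $V_{dd}\ge\lambda$ and $V_{dd}\le\lambda$, respectively. Each has probability at least $\delta/(2d)$.

Apply Lemma 2.2(a) to $E_1$ and Lemma 2.2(b) to $E_2$. Since $2/3+2/3>1$, there are $\theta,U_1,\dots,U_j$ and datasets $X\in E_1$, $Y\in E_2$ such that $X$ contains the points $G_{\theta,\varepsilon}(U_i)$ and $Y$ contains the points $G_{0,\rho}(U_i)$. Put
$$\tau=\varepsilon/\rho=K/\Lambda_j,\qquad \tilde Y=G_{\theta,\tau}(Y)\in E_0 .$$
Since $G_{\theta,\tau}\circ G_{0,\rho}=G_{\theta,\varepsilon}$, the datasets $X$ and $\tilde Y$ have $j$ points in common.

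Let $Z$ consist of these $j$ points, $m$ further points of $X$, and $m$ further points of $\tilde Y$. Then $Z$ arises by $m$ replacements from each of $X$ and $\tilde Y$. Hence
$$V(X)\le tV(Z)\le t^2V(\tilde Y).$$
On the one hand, $u_\theta'V(\tilde Y)u_\theta=\tau^2V(Y)_{dd}\le\tau^2\lambda$. On the other hand,
$$\big(u_\theta'V(X)u_\theta\big)^{1/2}\ge V(X)_{dd}^{1/2}-\sum_{i<d}|\theta_i|V(X)_{ii}^{1/2}\ge\lambda^{1/2}/2 .$$
Therefore $t\ge1/(2\tau)=\Lambda_j/(2K)$. □

To attain this bound, we use all the modified MADs together. Put $j_k=2h_k-n$. As $k$ varies, $j_k$ takes every value in $[1,n]$ with the parity of $n$. Define the univariate scale
$$\sigma_*=\min_{k:\ j_k\ge d+1}\gamma_k\,\mathrm{MAD}_k,\qquad \gamma_k^{-2}=\omega_{j_k}\,\ell_{j_k}^{1/2}.$$

Suppose that $\sigma_*(a'X^n)>0$ for all $a\ne0$. Let $T_*$ be the M-Y location statistic based on Med and $\sigma_*$. If the compact convex set of minimizers has more than one point, take its centroid. Let
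$$V_*(X^n)=\arg\max\{\det V:\ V\text{ positive definite},\ a'Va\le\sigma_*^2(a'X^n)\text{ for all }a\}.$$
The constraints are convex and bound $V$, and $\log\det$ is strictly concave. So $V_*$ exists and is unique. Both statistics are affine equivariant, and neither depends on $m$.

**Theorem 2.3** *(i) For a normal sample, with probability at least $1-\delta$,*
$$b_m(T_*,V_*;X^n)\le C\Lambda_{n-2m}\quad\text{for all $m$ with } n-2m\ge d+1 .$$

*(ii) At every dataset in general position, $(T_*,V_*)$ has breakdown point $\lfloor(n-d+1)/2\rfloor/n$.*

*(iii) For samples from $N(\mu,\Sigma)$, $T_*\to\mu$ and $V_*\to\sigma_0^2\Sigma$ in probability as $n\to\infty$, where*
$$\sigma_0=\min_{0<t<1}\ \Phi^{-1}\Big(\frac{3+t}4\Big)\,t^{-1/2}\big(\log(e/t)\big)^{-1/4}.$$

PROOF: Let $X^n$ be $M$-regular, let $Z$ arise by $m$ replacements, and let $\|a\|=1$. We first show that
$$c\,\Lambda_j^{-1/2}\big(1+|\mathrm{Med}(a'Z)|\big)\le\sigma_*(a'Z)\le C\Lambda_j^{1/2}. \tag{4}$$

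For the lower bound, fix $k$ with $i=j_k\ge d+1$. Then $s=h_k-m=(i+j)/2\ge d+1$. We have $\ell_i/\ell_j\le\max(1,j/i)$, so the convexity of $\psi$ gives
$$\frac{\omega_s^2}{\omega_i\omega_j}\ge\frac{s^2}{ij}\ge\max\Big(1,\frac j{4i}\Big)\ge\frac12\Big(\frac{\ell_i}{\ell_j}\Big)^{1/2}.$$
That is, $\gamma_k^2\omega_s^2\ge1/(2\Lambda_j)$. Together with (1), this proves the lower bound in (4).

For the upper bound, take $k$ with $j_k=i=j-2p$, where $p\ge0$ is chosen below. Then $s=j-p$, and (2) gives
$$\sigma_*^2(a'Z)\le4M^2\ell_{p+1}/(\omega_i\ell_i^{1/2}).$$
Since $\ell_i\ge\ell_j$, it suffices to arrange that $i\ge d+1$, $\ell_{p+1}\le C\ell_j$ and $\omega_i\ge c\omega_j$.

If $j\le\max(\ell_j,4d)$, take $p=0$. Then $i=j$ and $\ell_1=\ell_j+\log j\le C\ell_j$.

Otherwise take $p=\lfloor j/4\rfloor$. Then $\ell_{p+1}\le\ell_j+\log4$ and $i\ge j/2>2d$. Moreover $\psi(i)\le4d\log(2n/j)/j\le4d$, so $\omega_i\ge e^{-4d}j/(2n)\ge c\omega_j$. This proves (4).

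Let $W$ satisfy the constraints defining $V_*=V_*(Z)$. The derivative of $\log\det$ at $V_*$ in the direction $W-V_*$ is nonpositive. Hence $\operatorname{tr}(V_*^{-1}W)\le d$, and so $W\le dV_*$. By (4), we may take $W=c\Lambda_j^{-1}I$. Thus
$$c\Lambda_j^{-1}I\le V_*(Z)\le C\Lambda_jI .$$
Also by (4), $r(T_*(Z);Z)\le r(0;Z)\le C\Lambda_j^{1/2}$. Therefore
$$|a'T_*(Z)|\le|\mathrm{Med}(a'Z)|+r(0;Z)\,\sigma_*(a'Z)\le2r(0;Z)\,\sigma_*(a'Z)\le C\Lambda_j .$$
Since $\Lambda_n=1$, the case $m=0$ gives $cI\le V_*(X^n)\le CI$ and $\|T_*(X^n)\|\le C$. So $b_m\le C\Lambda_j$ at every $M$-regular dataset, for all $j\ge d+1$. Now (i) follows from Lemma 2.1.

For a dataset in general position, a slab containing $d+1$ points has half-width $\rho$ bounded away from zero, and $|t|\le\max_i\|X_i\|+\rho$. So the dataset is $M$-regular for some $M$. Thus $b_m<\infty$ whenever $j\ge d+1$, and (ii) follows from the bound of Davies (1987).

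For (iii), let $\mu=0$ and $\Sigma=I$, write $t=j_k/n$, and fix a small $\alpha>0$. The Glivenko-Cantelli theorem for halfspaces gives
$$\mathrm{Med}(a'X^n)\to0,\qquad \mathrm{MAD}_k(a'X^n)-\Phi^{-1}((3+t)/4)\to0$$
almost surely, uniformly in unit $a$ and in $t\le1-\alpha$. Furthermore $\gamma_k^{-2}\le t\sqrt{\log(e/t)}\le1$, and the first inequality is asymptotically an equality, uniformly in $t\ge\alpha$.

For small $\alpha$, values $t<\alpha$ do not attain the minimum, because $\gamma_k$ is large there. Values $t>1-\alpha$ do not attain it either, because $\mathrm{MAD}_k$ increases with $k$ and is large there. Hence $\sigma_*(a'X^n)\to\sigma_0$ uniformly in $a$.

For every $\beta\in(0,\sigma_0)$, we therefore eventually have $V_*\le(\sigma_0+\beta)^2I$ and $\det V_*\ge(\sigma_0-\beta)^{2d}$. So $V_*\to\sigma_0^2I$. Finally, $r(T_*;X^n)\le r(0;X^n)\to0$ gives $T_*\to0$. □

**Remark 2.2** Theorems 2.2 and 2.3 identify $\Lambda_{n-2m}$ as the optimal order over the whole range of $m$ before breakdown. Not knowing $m$ costs only a constant factor. For $j\ge\log n$, the order is $(n/j)\sqrt{\log(en/j)}$, a function of the contamination fraction alone. For $j=o(\log n)$, the additional factor $(n/j)^{d/(j-d)}$ is unbounded. This range includes all the values of $m$ gained by modifying the MAD. □

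**Remark 2.3** The rates are proved for normal samples, with constants that depend on $d$. For the M-Y statistics we have only a lower bound, and for the S-D statistics a factor $\log n$ separates the two bounds. The efficiency and the computation of $(T_*,V_*)$ are not studied here. □
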